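# Removing the vibrational curse of dimension from parallel tempering of weakly anharmonic solids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ordinary parallel tempering needs on the order of $N^{1/2}$ temperatures for a solid of $N$ atoms. We show that the vibrational part of this cost can be removed in nearly linear time. We treat periodic lattice models with stable, finite-range, arbitrarily disordered harmonic forces, acoustic phonons included, and an analytic anharmonicity whose Hessian is uniformly small. For every $\delta>0$, below a temperature that depends on $\delta$ but not on $N$, a randomized algorithm builds in $O(N^{1+\delta})$ real-number operations an invertible map from a Gaussian to the Boltzmann distribution, accurate to any prescribed inverse power of $N$. The map gives the total free energy to the same accuracy. For a superposition of such basins, it gives an exact swap whose acceptance probability is asymptotically the largest possible for an exchange of basins. If the number of basins is fixed, a number of temperatures independent of $N$ suffices. For general analytic potentials restricted to small strains of a stable homogeneous crystal, such as the nearest-neighbor Lennard-Jones crystal, the results hold at temperatures below $c/\ln N$.

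## I. Introduction

Parallel tempering [1] runs copies of a system at several inverse temperatures and exchanges their configurations with probability

$$\min\{1,e^{(\beta'-\beta)[V(u')-V(u)]}\}.\tag{1}$$

Predescu, Predescu, and Ciobanu [2] showed that, for close temperatures, the mean of Eq. (1) is governed by the fluctuations of the potential. They proved that a harmonic system of dimension $d$ needs on the order of $d^{1/2}$ temperatures, argued that condensed phases do no better, and advised eliminating inessential degrees of freedom. Nonreversible swap schedules [3] gain only a constant factor when both versions are optimally tuned [4].

Another possibility is to deform the configurations while exchanging them, as in targeted free energy perturbation [5]. Rescaling about a minimum [6] is exact for a harmonic well, but it leaves the anharmonic energy untreated, and that energy is extensive. Trained maps have been used for solids [7] and for replica exchange [8]. Their scaling with system size has mainly been studied empirically [9].

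An accurate map also yields the free energy, and there the obstacle is well known. Annealing determines the logarithm of the configuration integral, within a constant, in about $N^2$ operations [10]. Nearly $d$ evaluations are necessary if a strongly convex potential is given only as a black box [11]. Subquadratic algorithms have recently been found for discrete systems with exponentially decaying correlations [12,13]. Solids lie outside that class. Because of acoustic phonons, strain correlations in $D$ space dimensions decay only as $|x|^{-D}$.

The question we address is whether the vibrations of an anharmonic solid can be carried exactly between two distant temperatures for roughly the price of one energy evaluation. In Section II, we construct the required map in $O(N^{1+\delta})$ operations, for weak analytic anharmonicity and at low temperatures independent of $N$. To our knowledge, this also gives the first subquadratic free energy algorithm for a general class of interacting systems with massless modes. In Section III, we derive the acceptance law of the resulting swap and bound the length of the temperature schedule. In Section IV, we treat potentials that are only locally close to harmonic, at temperatures of order $1/\ln N$ for homogeneous crystals.

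Several ingredients come from earlier work. Integrating out a massless lattice field scale by scale goes back to the renormalization group [14], and coarse-to-fine conditional models appear in Ref. [15]. Localized multiscale bases for the harmonic problem are due to Ref. [16]. Variational computation of transport maps was proposed in Ref. [17]. Zech and Marzouk [18] proved sparse approximation of triangular maps in fixed dimension and for variables of decaying importance. The main new step here is Proposition 1, a regularity estimate for the nonlinear map that is uniform in the size of a massless system.

## II. The Gaussian transport theorem

### A. The model

Let $\Lambda=(\mathbb Z/2^J\mathbb Z)^D$, with $D\ge2$ and $N=|\Lambda|$ large. A configuration is a displacement field $u:\Lambda\to\mathbb R^n$ with zero sum, so $d=n(N-1)$. Fix a finite set $\mathcal E\subset\mathbb Z^D$ containing the unit vectors, and define the strain $\nabla u(x)=(u(x+e)-u(x))_{e\in\mathcal E}$. The potential is

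$$V(u)=V_0+\sum_x\Big[\tfrac12\nabla u(x)\cdot A_x\nabla u(x)+W_x(\nabla u(x))\Big],\tag{2}$$

with symmetric $A_x$. We write $Q(\beta)=\int e^{-\beta V}du$ and $H=\nabla^TA\nabla$. Single bars denote Euclidean norms and the associated operator norms. We make two assumptions.

**(H1) Stability.** $|A_x|\le\lambda$ for all $x$, and $u\cdot Hu\ge\lambda^{-1}|\nabla u|^2$ for all $u$.

**(H2) Weak analytic anharmonicity.** $W_x(0)=0$, $W_x'(0)=0$, and $\sup|W_x^{(k+1)}|\le\epsilon\,k!\,\sigma^{1-k}$ for all $k\ge1$.

The individual $A_x$ need not be positive, and both $A_x$ and $W_x$ may vary arbitrarily with $x$. By Cauchy's estimate, the bound in (H2) holds if $W_x''$ is analytic and bounded by $\epsilon$ whenever all strain components have imaginary part at most $\sigma$.

We count operations on real numbers and ignore rounding. Evaluating $W_x$, $W_x'$, or a standard special function costs one operation. Solving a scalar polynomial equation, or sampling a scalar density equal to a polynomial times a Gaussian, has a cost polynomial in the degree. No constant below depends on $N$ or $\beta$.

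### B. Coordinates ordered by scale

A cube of level $j$ is a dyadic cube of side $2^j$, where $0\le j\le J$. Sites are cubes of level zero. Draw an arrow from each cube to its parent and to every cube of the same level that touches it. Let $\Delta(B,B')$ be the length of the shortest directed path from $B$ to $B'$. It is symmetric for cubes of equal level. No arrow points to a finer level, so

$$\#\{B':\Delta(B,B')\le t\}\le(t+1)(2t+1)^D.\tag{3}$$

The following lemma is proved in Appendix A.

**Lemma 1.** *Under (H1), there is an $H$-orthonormal basis $\psi_1,\dots,\psi_d$ with the following properties. Each $\psi_i$ is attached to a cube $B_i$ of level $j_i$, with $j_1\le\dots\le j_d$ and at most $n2^D$ indices per cube. Put $L_i=\nabla\psi_i$ and*

$$\mathcal C_{i,c}=\sum_{k<i}L_kL_k^T+(1-c^2)L_iL_i^T,\qquad0\le c\le1.$$

*For constants $C,\gamma>0$ depending only on $D,n,\mathcal E,\lambda$:*

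*(a) $|1_BL_i|\le Ce^{-2\gamma\Delta(B,B_i)}$ if $B$ has level at most $j_i$.*

*(b) $|1_B\mathcal C_{i,c}1_{B'}|\le Ce^{-2\gamma\Delta(B,B')}$ if $B$ and $B'$ have level $j_i$.*

*(c) Let $\tau$ be a fixed inverse power of $N$. In $N(\ln N)^{O(1)}$ operations one can compute a basis $\tilde\psi_i$ whose strain matrix obeys $|\tilde L-L|\le\tau$, with $\tilde L_i(x)=0$ unless $\Delta(x,B_i)=O(\ln N)$. The basis matrix can be applied and inverted on a vector, and its determinant computed, at the same cost. Its log-determinant is within $O(N\tau)$ of that of the exact basis.*

Here $L$ is the matrix with columns $L_i$, and $|L|^2\le\lambda$. In the coordinates $u=\beta^{-1/2}\sum_iy_i\psi_i$, the Boltzmann density is proportional to $e^{-U}$, where

$$U(y)=\tfrac12|y|^2+w(Ly),\qquad w(\eta)=\sum_xw_x(\eta_x),\qquad w_x(\eta_x)=\beta W_x(\beta^{-1/2}\eta_x).$$

The $w_x$ satisfy (H2) with $\sigma$ replaced by $\rho=\sigma\beta^{1/2}$. We will always have $\lambda\epsilon\le1/16$, so $\frac12\le U''\le\frac32$. The virial identity $\mathbb E[y\cdot U'(y)]=d$ then gives $\mathbb E|y|^2\le2d$.

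### C. Regularity of the exact map

Let $g$ be a standard Gaussian vector in $\mathbb R^d$. The Knothe–Rosenblatt map $Y$ is the map for which $Y(g)$ has density proportional to $e^{-U}$, and $Y_i$ depends only on $g_i,\dots,g_d$ and increases with $g_i$. It generates the coarse coordinates first.

For a multi-index $\alpha$, let $\ell_B(\alpha)$ be the smallest size of a set of arrows containing a path from $B$ to every $B_k$ with $\alpha_k>0$. Given $z\ge1$, define for smooth vector-valued $f$ the seminorm

$$\|f\|_B=\sum_{\alpha\ne0}\frac{z^{|\alpha|}}{\alpha!}\,e^{\gamma\ell_B(\alpha)}\sup_g|\partial^\alpha f(g)|,\tag{4}$$

with the convention $\infty\cdot0=0$. It has three properties.

1. $\|f\|_B\le e^{\gamma\Delta(B,B')}\|f\|_{B'}$, because $\ell_B\le\Delta(B,B')+\ell_{B'}$.
2. If $\sup|G^{(k)}|\le k!\,a_k$ for all $k\ge1$, then $\|G\circ f\|_B\le\sum_{k\ge1}a_k\|f\|_B^k$. This follows by composing Taylor series, because $\ell_B$ is subadditive.
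3. A bound $\|f\|_B\le M$ survives averaging and pointwise limits. For limits, use the Arzelà–Ascoli theorem and Fatou's lemma.

For a strain field $\xi(g)$, put $[\xi]_j=\max_B\|1_B\xi\|_B$, the maximum being over cubes of level $j$. Decompose $\xi$ into cubes and apply Lemma 1, property 1, and Eq. (3). This gives

$$[\mathcal C_{i,c}\,\xi]_{j_i}\le C_1[\xi]_{j_i},\qquad\|L_i\cdot\xi\|_{B_i}\le C_1[\xi]_{j_i},\qquad\Big[\sum_{k:\,j_k\ge j}f_kL_k\Big]_j\le C_1\max_k\|f_k\|_{B_k},\tag{5}$$

where $C_1\ge1$ does not depend on $z$.

The stress $w'$ acts site by site, and the norm at one site is at most the Euclidean norm on the cube. Its $k$th derivative on a cube of any size is therefore bounded by $\epsilon k!\rho^{1-k}$. By property 2,

$$[w'(\xi)]_j\le2\epsilon[\xi]_j\qquad\text{if }[\xi]_j\le\rho/2.\tag{6}$$

From now on, $\epsilon\le\epsilon_0=\min\{1/(16\lambda),\,1/(192C_1^2)\}$.

**Proposition 1.** *If $\rho\ge8C_1z$, then $\|Y_i-g_i\|_{B_i}\le z/24$ for every $i$.*

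*Proof.* Fix $i$ and abbreviate $[\cdot]_{j_i}$ to $[\cdot]$. Let $\zeta$ be a centered Gaussian field with covariance $\mathcal C_{i,c}$, and define the averaged stress

$$\Sigma_c(\xi)=\frac{\mathbb E[w'(\xi+\zeta)e^{-w(\xi+\zeta)}]}{\mathbb E[e^{-w(\xi+\zeta)}]}.$$

We first show that

$$[\Sigma_c(\xi)]\le4\epsilon[\xi]\qquad\text{if }[\xi]\le\rho/4.\tag{7}$$

Write $\mathcal C_{i,c}=\mathcal K\mathcal K^T$, where $|\mathcal K|^2\le\lambda$. Let $X_t$ be the overdamped Langevin diffusion for the strongly convex potential $\frac12|X|^2+w(\xi+\mathcal KX)$, started at zero. Use the same Brownian motion for every $\xi$, as in Ref. [19]. Then $\eta_t=\xi+\mathcal KX_t$ solves

$$\eta_t=\xi+\zeta_t-\int_0^te^{-(t-s)}\,\mathcal C_{i,c}\,w'(\eta_s)\,ds,\tag{8}$$

where the Gaussian process $\zeta_t$ does not depend on $\xi$. The seminorms do not see $\zeta_t$.

For each noise path, the Picard iterates of Eq. (8), started from $\xi+\zeta_t$, converge because $w'$ is Lipschitz. Suppose one iterate has seminorm at most $2[\xi]$ at all times. By Eqs. (5) and (6), the next has seminorm at most $[\xi]+4C_1\epsilon[\xi]\le2[\xi]$. Hence $[\eta_t]\le2[\xi]$ and $[w'(\eta_t)]\le4\epsilon[\xi]$.

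Strong convexity gives $\mathbb Ew'(\eta_t)\to\Sigma_c(\xi)$ as $t\to\infty$, so Eq. (7) follows from property 3. Comparing two solutions of Eq. (8) also shows that $\Sigma_c$ is $2\epsilon$-Lipschitz in the Euclidean norm.

Next we represent $Y_i$ by the heat flow construction of Kim and Milman [20]. Put $\xi=\sum_{k>i}Y_kL_k$ and

$$f_c(v)=\mathbb E\,e^{-w(cvL_i+\xi+\zeta)},$$

with $\zeta$ of covariance $\mathcal C_{i,c}$. Let $\varphi$ be the standard Gaussian density. The function $f_0$ is constant, while $\varphi f_1$ is proportional to the conditional density of $y_i$ given the later coordinates. Mehler's formula gives $c\,\partial_cf_c=-(f_c''-vf_c')$. Thus $\varphi f_c$ obeys the continuity equation with velocity

$$c^{-1}f_c'/f_c=-L_i\cdot\Sigma_c(cvL_i+\xi).$$

This velocity is continuous on $[0,1]\times\mathbb R$ and uniformly Lipschitz in $v$. Its flow is therefore the increasing transport from $\varphi$ to the conditional density. Consequently $Y_i=v(1)$, where

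$$v(c)=g_i-\int_0^cL_i\cdot\Sigma_s\big(s\,v(s)L_i+\xi\big)\,ds.\tag{9}$$

We now use downward induction on $i$, noting that $\|g_k\|_{B_k}=z$. Suppose $\|Y_k\|_{B_k}\le2z$ for $k>i$, and suppose a Picard iterate of Eq. (9) obeys $\|v(s)\|_{B_i}\le2z$ for all $s$. By Eq. (5), the argument of $\Sigma_s$ has seminorm at most $2C_1z\le\rho/4$. By Eqs. (5) and (7), the next iterate obeys

$$\|v(c)-g_i\|_{B_i}\le8C_1^2\epsilon z\le z/24.$$

Starting from $v=g_i$ and passing to the limit completes the induction. $\square$

The essential point is that Eq. (8) averages over all finer scales in one step. No constant is lost at each of the $J$ scales, although the full strain covariance need not be absolutely summable uniformly in $N$.

### D. Computation of the map

Let $h_\alpha$ be the orthonormal Hermite polynomials and $\hat f_\alpha$ the Hermite coefficients of $f$. We write $\langle\cdot\rangle$ for the average over $g$ and $\|\cdot\|_2$ for the corresponding $L^2$ norm. Let $\|\cdot\|_B'$ be the seminorm (4) with $z/2$ in place of $z$. Put

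$$\Pi(\alpha)=\prod_k(1+\alpha_k),\qquad\mathcal D_B(m)=\operatorname{span}\{h_\alpha:\ \ell_B(\alpha)\le m,\ \Pi(\alpha)\le N^\kappa\}.$$

These spaces are closed under differentiation. Appendix B proves the following.

**Lemma 2.** *(a) Given $C_2,\delta'>0$ and $m=C_2\ln N$, there is $\kappa\in(0,\delta']$ such that each $\mathcal D_B(2m)$ has dimension $O(N^{\delta'})$. Its basis can be listed in $N^{O(\delta')}$ operations.*

*(b) If $r\ge1$ is an integer and $z\ge2r(1+r)^{r/2}$, then*

$$\sum_{\alpha\ne0}\Pi(\alpha)^re^{2\gamma\ell_B(\alpha)}|\hat f_\alpha|^2\le(\|f\|_B')^2.$$

*(c) There is a random linear projection $\mathcal P_B$ onto $\mathcal D_B(2m)$ that uses only point values. It is built in expected time $N^{O(\delta')}$ and applied in time $N^{O(\delta')}$. For each fixed $f$, we have $\mathbb E\|\mathcal P_Bf\|_2^2\le4\|f\|_2^2$. For all $f_1,f_2$ with components in $\mathcal D_B(2m)$ and all Lipschitz $G$,*

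$$\|\mathcal P_B[G(f_1)-G(f_2)]\|_2\le2\operatorname{Lip}(G)\,\|f_1-f_2\|_2.$$

Fix $\delta,b>0$. We choose the parameters in the following order.

- Put $\tau=N^{-2b-1}$.
- Take $m=C_2\ln N$ so large that $e^{-\gamma m}\le\tau$ and $\tilde L_i(x)=0$ whenever $\Delta(x,B_i)>m$.
- Take $\delta'$ to be a small multiple of $\delta$, and take $\kappa$ from Lemma 2(a).
- Take $r$ with $N^{-\kappa(r-1)}\le\tau^2$, and take $z$ from Lemma 2(b).

Proposition 1 then applies when $\beta\sigma^2\ge\beta_0:=64C_1^2z^2$. The number $\beta_0$ does not depend on $N$.

*Approximation.* Write $Y=g+t$ and $\eta=LY$. Since $(1+\alpha_i)2^{-|\alpha|}\le1$, Proposition 1 gives

$$\sup|\partial_it_i|+\|\partial_it_i\|'_{B_i}\le z^{-1}\|t_i\|_{B_i}\le1/24.\tag{10}$$

Define $\chi(v)=v^2/(1+v)$ for $|v|\le1/24$, and extend it continuously by constants. Its Lipschitz constant is below $1/8$. The norm on the left of Eq. (10) is submultiplicative, so $\|\chi(\partial_it_i)\|'_{B_i}\le1$. Equations (5) and (6), with $j=0$, give $\|w_x'(\eta_x)\|_x\le4\epsilon C_1z$.

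Lemma 2(b) now applies to each of $t_i$, $\chi(\partial_it_i)$, and $w_x'(\eta_x)$, with $B=B_i$ or $B=x$. In each case,

$$\sum_{h_\alpha\notin\mathcal D_B(m)}\Pi(\alpha)|\hat f_\alpha|^2=O(\tau^2).\tag{11}$$

*The equation for the map.* Let $f_i$ be a polynomial in $g_i,\dots,g_d$. Regarded as a function of $y=Y(g)$, it has $y_i$-derivative $\partial_if_i/\partial_iY_i$. Integration by parts against $e^{-U}$ gives

$$\langle(\partial_iU)(Y)f_i\rangle=\langle\partial_if_i/\partial_iY_i\rangle.$$

We substitute $1/(1+v)=1-v+\chi(v)$, use $\langle g_if_i\rangle=\langle\partial_if_i\rangle$, and sum over $i$. The result is

$$(t,f)_*=-\langle w'(\eta)\cdot Lf\rangle+\sum_i\langle\chi(\partial_it_i)\,\partial_if_i\rangle,\tag{12}$$

where $(t,f)_*=\sum_i\langle t_if_i+\partial_it_i\,\partial_if_i\rangle$. This inner product is diagonal in the Hermite basis, with weights $1+\alpha_i$.

*The iteration.* Let $\mathcal X=\prod_i\mathcal D_{B_i}(m)$. For $q\in\mathcal X$, define $\Gamma q\in\mathcal X$ by requiring, for all $f\in\mathcal X$,

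$$(\Gamma q,f)_*=-\sum_x\Big\langle\mathcal P_x\big[w_x'\big((\tilde L(g+q))_x\big)\big]\cdot(\tilde Lf)_x\Big\rangle+\sum_i\big\langle\mathcal P_{B_i}[\chi(\partial_iq_i)]\,\partial_if_i\big\rangle.\tag{13}$$

The projections are drawn once and then held fixed. All averages in Eq. (13) are read off from Hermite coefficients, so one application of $\Gamma$ costs $N^{1+O(\delta')}$ operations.

By our choice of $m$, the components of $(\tilde L(g+q))_x$ lie in $\mathcal D_x(2m)$. Lemma 2(c) and the Cauchy–Schwarz inequality bound the Lipschitz constant of $\Gamma$ by

$$2\epsilon|\tilde L|^2+\tfrac14\le4\epsilon\lambda+\tfrac14\le\tfrac12.$$

Let $t^\circ\in\mathcal X$ be the Hermite truncation of $t$. By Eq. (11) and $\|Y\|_2^2\le2d$, both $\|t-t^\circ\|_*$ and $\|\tilde L(g+t^\circ)-\eta\|_2$ are $O(N^{1/2}\tau)$. For any $f_1,f_2$, with $f_2^\perp$ the Hermite tail of $f_2$ outside the range of $\mathcal P_B$,

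$$\mathcal P_Bf_1-f_2=\mathcal P_B(f_1-f_2)+\mathcal P_Bf_2^\perp-f_2^\perp.$$

The root mean square of this difference is at most $2\|f_1-f_2\|_2+3\|f_2^\perp\|_2$. Subtract Eq. (12) from Eq. (13) at $q=t^\circ$ and apply this bound to each term. Replacing $\tilde Lf$ by $Lf$ contributes another $O(N^{1/2}\tau)\|f\|_*$. Since $(t,f)_*=(t^\circ,f)_*$ on $\mathcal X$, we obtain

$$\mathbb E\|\Gamma t^\circ-t^\circ\|_*^2=O(N\tau^2).$$

Contraction gives $\|\Gamma^k0-t^\circ\|_*\le2^{-k}\|t^\circ\|_*+2\|\Gamma t^\circ-t^\circ\|_*$, and $\|t^\circ\|_*^2=O(N)$. After $O(\ln N)$ iterations we therefore have a polynomial $\tilde t$ with

$$\mathbb E\|\tilde t-t\|_*^2=O(N\tau^2).\tag{14}$$

*Invertibility.* Define $\hat Y_i$ to equal $\tilde t_i$ at $g_i=0$, with $\partial_i\hat Y_i$ equal to $1+\partial_i\tilde t_i$ clipped to $[\frac12,2]$. Then $\hat Y$ is always a triangular bijection. It is inverted one coordinate at a time, and its Jacobian is $\prod_i\partial_i\hat Y_i$.

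The exact derivative lies in $[\frac12,2]$, so the clipping correction is at most $|\partial_i\tilde t_i-\partial_it_i|$. A scalar function with $f(0)=0$ satisfies $\langle f^2\rangle\le\langle f'^2\rangle$, by the Gaussian Poincaré inequality applied to the odd extension of each half. Hence Eq. (14) also holds with $\hat Y-g$ in place of $\tilde t$.

Finally, with $\varphi_d$ the Gaussian density on $\mathbb R^d$, set

$$\Phi(g)=\beta^{-1/2}\sum_i\hat Y_i(g)\tilde\psi_i,\qquad F(g)=-\beta V(\Phi(g))+\ln|\det\Phi'(g)|-\ln\varphi_d(g).\tag{15}$$

With $Y$ and $\psi_i$ in place of $\hat Y$ and $\tilde\psi_i$, the function $F$ would equal $\ln Q(\beta)$ identically. The change in the energy term is at most $C(|\eta|+|\hat\eta|)|\eta-\hat\eta|$, where $\hat\eta=\tilde L\hat Y$. The change in the log-determinant is at most $2\sum_i|\partial_i\hat Y_i-\partial_iY_i|+O(N\tau)$. Both have mean $O(N\tau)=O(N^{-2b})$.

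The relative entropy of the law of $\Phi(g)$ with respect to the Boltzmann distribution is $\ln Q-\langle F\rangle$. With Pinsker's inequality, we have proved our main result.

**Theorem 1 (Gaussian transport).** *There is $\epsilon_0>0$, depending only on $D,n,\mathcal E,\lambda$, with the following property. For all $\delta,b>0$ there is $\beta_0$, independent of $N$, such that if (H1) and (H2) hold with $\epsilon\le\epsilon_0$ and $\beta\sigma^2\ge\beta_0$, then a randomized algorithm builds, in an expected $O(N^{1+\delta})$ operations, a bijection $\Phi$ from $\mathbb R^d$ onto configuration space for which:*

1. *$\Phi$, $\Phi^{-1}$, and the Jacobian can be evaluated in $O(N^{1+\delta})$ operations;*
2. *the expected total variation distance between the law of $\Phi(g)$ and the Boltzmann distribution is $O(N^{-b})$;*
3. *a single Gaussian sample gives the free energy, with $\mathbb E\langle|F(g)-\ln Q(\beta)|\rangle=O(N^{-b})$.*

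## III. Consequences of the transport theorem

Consider a superposition of anharmonic basins. A state is a pair $(a,u)$, where $a$ belongs to a finite set of any size. The label may describe a crystal structure or an arrangement of chemical species. Each potential $V_a$ satisfies the hypotheses of Theorem 1 with common constants, and all temperatures lie in its range. Basin $a$ has probability

$$p_a(\beta)=\frac{Q_a(\beta)}{\sum_{a'}Q_{a'}(\beta)}.$$

As in Ref. [2], we put $R=\beta'/\beta\ge1$ and $\bar\beta=(\beta+\beta')/2$.

### A. The acceptance law for transported swaps

Given $(a,u)$ at $\beta$ and $(a',u')$ at $\beta'$, build a map for each required pair of label and temperature. Compute $g=\Phi_{a,\beta}^{-1}(u)$ and $g'=\Phi_{a',\beta'}^{-1}(u')$. Propose $(a',\Phi_{a',\beta}(g'))$ at $\beta$ and $(a,\Phi_{a,\beta'}(g))$ at $\beta'$. Accept with probability

$$\min\{1,\exp[F_{a',\beta}(g')+F_{a,\beta'}(g)-F_{a,\beta}(g)-F_{a',\beta'}(g')]\}.\tag{16}$$

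**Theorem 2.** *Under these assumptions, the swap satisfies detailed balance exactly and has expected cost $O(N^{1+\delta})$. Uniformly in $R$ and in the number of basins, its mean acceptance probability is $Ac_0+O(N^{-b})$, where*

$$Ac_0(\beta,\beta')=\sum_{a,a'}\min\{p_a(\beta)p_{a'}(\beta'),\ p_{a'}(\beta)p_a(\beta')\}.\tag{17}$$

*No move that satisfies detailed balance, and exchanges the two labels when accepted, has a mean acceptance probability above $Ac_0$.*

*Proof.* We may regard the maps of all labels as drawn independently of the state, and condition on them. In the variables $(a,g;a',g')$, the equilibrium law $\mu$ has density proportional to

$$e^{F_{a,\beta}(g)+F_{a',\beta'}(g')}\varphi_d(g)\varphi_d(g').$$

The proposal is the volume-preserving involution $\iota$ that exchanges $(a,g)$ with $(a',g')$. Equation (16) is its Metropolis rule, so detailed balance holds.

The mean acceptance probability is $1-\|\mu-\iota\mu\|_{\rm TV}$. By Theorem 1, $\mu$ is within expected distance $O(N^{-b})$ of the law $p_a(\beta)p_{a'}(\beta')\varphi_d(g)\varphi_d(g')$. For that law, the same expression equals $Ac_0$.

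For any other move, detailed balance equates the probability flows from $(a,a')$ to $(a',a)$ and back. Each flow is at most the smaller of the two equilibrium probabilities. $\square$

The difference of the two products in Eq. (17) is odd in $\beta'-\beta$ at fixed $\bar\beta$. For a fixed system, Taylor expansion therefore gives

$$Ac_0=1-\frac{R-1}{R+1}\,\bar\beta\sum_{a,a'}p_ap_{a'}|E_a-E_{a'}|+O(|R-1|^3).$$

Here $E_a=-\partial_\beta\ln Q_a$, and all quantities are evaluated at $\bar\beta$. This is Proposition 1 of Ref. [2] with the potential replaced by its basin average. The fluctuations within each basin have dropped out.

### B. Schedules whose length does not depend on the dimension

**Proposition 2.** *Suppose there are $k$ basins, and let $0<\theta<1/2$. Any admissible range $[\beta_{\min},\beta_{\max}]$ has a schedule of at most $1+(1+1/\theta)^k$ temperatures on which every transported swap between neighbors has mean acceptance probability at least $1-2\theta-O(N^{-b})$.*

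*Proof.* Start from $\beta_1=\beta_{\min}$. Let $\beta_{i+1}$ be the largest $\beta\le\beta_{\max}$ with $\|p(\beta)-p(\beta_i)\|_{\rm TV}\le\theta$. Then $Ac_0(\beta_i,\beta_{i+1})\ge1-2\theta$.

By continuity and maximality, the chosen vectors, except possibly the last, are pairwise at least $2\theta$ apart in $\ell^1$. Comparing volumes shows that the unit ball of $\ell^1$ in $\mathbb R^k$ contains at most $(1+1/\theta)^k$ such points. $\square$

### C. Loss of efficiency for ordinary swaps

The systems just considered do suffer from the curse of dimension under the usual rule.

**Proposition 3.** *For the same systems, the mean of Eq. (1) is at most $[4R/(1+R)^2]^{d/4}$.*

*Proof.* Within one basin, put $Z=y\cdot U'(y)$. Integration by parts gives $\mathbb EZ=d$ and $\operatorname{Cov}(f,Z)=\mathbb E[y\cdot f']$. Hence

$$\operatorname{Cov}(U,Z)=d,\qquad\operatorname{Var}Z=d+\mathbb E[y\cdot U''y]\le4d.$$

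The Cauchy–Schwarz inequality gives $\operatorname{Var}U\ge d/4$. By the law of total variance, $\beta^2\operatorname{Var}V\ge d/4$ for the superposition as well. Thus $\ln Q+(d/4)\ln\beta$ is convex, where $Q=\sum_aQ_a$.

Since $\min\{1,x\}\le x^{1/2}$, the mean of Eq. (1) is at most

$$\frac{Q(\bar\beta)^2}{Q(\beta)Q(\beta')}\le\Big(\frac{\beta\beta'}{\bar\beta^2}\Big)^{d/4}.\qquad\square$$

A fixed acceptance probability therefore forces $\ln R=O(d^{-1/2})$. An ordinary schedule needs at least a constant times $d^{1/2}\ln(\beta_{\max}/\beta_{\min})$ temperatures.

## IV. An example: the Lennard-Jones crystal

Realistic potentials are close to harmonic only at small strains. We therefore replace (H2) by a local condition.

**(H3)** Each $W_x$ is analytic and bounded by $\lambda$ on the complex polydisc of radius $1/\lambda$, and $W_x(\eta)=O(|\eta|^3)$.

Let $\Omega_s$ be the set of configurations whose strain components all lie in $[-s,s]$. Put $K=0$ if $A_x$ and $W_x$ do not depend on $x$. Otherwise, let $K$ be the $\ell^\infty$ operator norm of the elastic response $\nabla H^{-1}\nabla^T$.

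**Theorem 3.** *Assume (H1) and (H3), and fix a sufficiently small $s>0$. For all $\delta,b>0$ there is $C_3$ such that, if*

$$\beta\ge C_3(\ln N+K^2),$$

*the sampling, free energy, and cost guarantees of Theorem 1 hold for the Boltzmann distribution restricted to $\Omega_s$. Theorem 2 and Proposition 2 hold for superpositions of these restricted basins.*

*Proof.* Choose an odd, nondecreasing, piecewise polynomial $C^2$ function $S_0$ with $S_0(v)=v$ on $[-2s,2s]$, $|S_0|\le3s$, $|S_0'|\le1$, and $|S_0''|\le C/s$. Let $S$ be its convolution with a Gaussian of standard deviation $\sigma=(\beta_0/\beta)^{1/2}$. Then $S$ is entire. On $|\operatorname{Im}v|\le\sigma$, it obeys the same three bounds multiplied by $e^{1/2}$.

Set $\tilde W_x=W_x\circ S$, with $S$ applied to each component. On the complex strip, the chain rule and (H3) give $|\tilde W_x''|\le Cs$. For small $s$, Theorem 1 applies to the resulting potential $\tilde V$.

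For $|v|\le s$, we have $|S(v)-v|\le2\sigma e^{-s^2/2\sigma^2}$. Hence $\beta|V-\tilde V|=O(N^{-b})$ on $\Omega_s$ if $C_3$ is large. It remains to show that $\Omega_s$ has probability $1-O(N^{-b})$ under $\tilde V$.

If $U''\ge1/2$, every 1-Lipschitz function has variance at most 2, and it deviates from its mean by more than $t$ with probability at most $2e^{-t^2/4}$ [21]. Each strain component is $(\lambda/\beta)^{1/2}$-Lipschitz in $y$. By a union bound, it suffices to show that the largest absolute mean $\mu$ of a strain component is at most $s/2$.

In the homogeneous case, $\mu=0$ by translation invariance. In general, the mean force vanishes, so

$$\mathbb E\nabla u=-\nabla H^{-1}\nabla^T\,\mathbb E\tilde W'(\nabla u).$$

Since $|\tilde W_x'(\eta)|\le C|\eta|^2$, this gives $\mu\le CK(\mu^2+1/\beta)$. Now multiply $\tilde W$ by a parameter that increases from 0 to 1. The same inequality holds throughout, and $\mu$ varies continuously from zero. If $\beta>4C^2K^2$, the inequality excludes the value $\mu=2CK/\beta$. Thus $\mu<2CK/\beta\le s/2$ for large $C_3$.

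We use the map and the free energy estimate built for $\tilde V$. In Eq. (16), we use the true potential and reject proposals outside $\Omega_s$. The proofs of Theorem 2 and Proposition 2 are unchanged. $\square$

Now take the face-centered cubic crystal with Lennard-Jones interactions between nearest neighbors, at the spacing that minimizes the pair potential. Condition (H3) holds and $K=0$.

To verify (H1), note that the six bond directions $\hat e_{lm}$ are the edges of a regular tetrahedron with vertices $v_0,\dots,v_3$. At wave vector $k$, the dynamical matrix is a positive constant times

$$\sum_{l<m}s_{lm}^2\,\hat e_{lm}\hat e_{lm}^T,\qquad s_{lm}=|e^{ik\cdot v_l}-e^{ik\cdot v_m}|.$$

Let $s_*$ be the largest $s_{lm}$. By the triangle inequality, the edges with $s_{lm}\ge s_*/2$ connect all four vertices, so they span $\mathbb R^3$. The matrix is therefore at least a constant times $s_*^2$, and (H1) follows from Parseval's identity.

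Thus Theorem 3 applies to this crystal, restricted to $\Omega_s$, at all temperatures below $c/\ln N$.

The logarithmic scale is also where defects begin to obstruct every exchange of basins. Take $N$ independent defects of unit energy, so that $a\in\{0,1\}^N$ and $V_a=V+\sum_xa_x$. Let $\beta=c'\ln N$ with $0<c'<1$, and fix $R>1$. The number of defects concentrates near $N^{1-c'}$ at $\beta$, and has mean at most $N^{1-Rc'}$ at $\beta'$. Consequently,

$$Ac_0\le1-\|p(\beta)-p(\beta')\|_{\rm TV}\to0.$$

## V. Summary and conclusions

For stable lattice solids with weak analytic anharmonicity, the vibrations can be transported between any two sufficiently low temperatures in $O(N^{1+\delta})$ operations. The temperature threshold depends on $\delta$ and on the accuracy exponent, but not on $N$. The resulting swap is exact. Up to an inverse power of $N$, its acceptance probability is that of a system consisting of the basin labels alone. This carries out the elimination of degrees of freedom advised in Ref. [2], with no bias.

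The theorems do not remove the cost of an extensive configurational heat capacity, and they do not ensure that the highest temperature explores all basins. Liquids are not covered. We have not implemented the algorithm, and the constants in the proof are far too conservative for direct use.

## Appendix A: The harmonic basis

We use the following standard facts [22]. There are compactly supported orthonormal $C^2$ wavelets, and their periodized tensor products, together with the constants, form an orthonormal basis on the torus. For this basis, $\int|\operatorname{grad}f|^2$ is comparable to the sum of the squared wavelet coefficients, each divided by the squared side of its cube. The integer translates of the scaling function $\phi$ are orthonormal and sum to one.

Identify $u$ isometrically with $f=\sum_xu(x)\phi(\cdot-x)$. Then $\int|\operatorname{grad}f|^2$ is comparable to $|\nabla u|^2$. One inequality follows by bounding the differences of translates of $f$ by its gradient. The other follows from $\sum_x\operatorname{grad}\phi(\cdot-x)=0$.

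We obtain an orthonormal basis $\omega_i$ of configuration space, with $n(2^D-1)$ elements for each cube of positive level, ordered from fine to coarse. Each $\omega_i$ is supported within distance $C2^{j_i}$ of $B_i$ and is bounded by $C2^{-Dj_i/2}$. Put $\theta_i=2^{j_i}\omega_i$. By (H1), the matrix $G_{ik}=\theta_i\cdot H\theta_k$ satisfies $C_0^{-1}\le G\le C_0$.

Let $\psi_i$ result from the Gram–Schmidt process in the $H$ inner product. Let $\Theta$ be the matrix with columns $\theta_k$, $k<i$, and put $G_<=\Theta^TH\Theta$. Then

$$\psi_i=c_i(\theta_i-\Theta G_<^{-1}\Theta^TH\theta_i),\qquad\sum_{k<i}\psi_k\psi_k^T=\Theta G_<^{-1}\Theta^T,\tag{A1}$$

with $C_0^{-1/2}\le c_i\le C_0^{1/2}$. Expand

$$G_<^{-1}=C_0^{-1}\sum_{t\ge0}(1-G_</C_0)^t.\tag{A2}$$

The terms decay geometrically in norm, and the $t$th term connects only points within distance $C(t+1)2^{j_i}$. It follows that $|1_BL_i|\le Ce^{-ct}$ when $B$ is at distance $t2^{j_i}$ from $B_i$. The second formula in Eq. (A1) gives the corresponding bound for $\sum_{k<i}L_kL_k^T$. Together these prove (b).

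For (a), we also need decay in the difference of levels. Put $j=j_i$. Orthogonality gives

$$H\psi_i=\sum_{k\ge i}2^{-j_k}(\theta_k\cdot H\psi_i)\,\omega_k.$$

The factors in parentheses are bounded, and wavelets of one level have bounded overlap. Hence $|H\psi_i(x)|\le C2^{-j(1+D/2)}$.

We now use Widman's hole-filling argument [23]. Let $E(r)$ be the sum of $|L_i(x)|^2$ over a box of radius $r$ with a given center. Suppose that $r$ exceeds the interaction range and that $r\le2^j/10$. Let $\bar\psi$ be the mean of $\psi_i$ on the annulus between radii $r$ and $4r$. Multiply $\psi_i-\bar\psi$ by a cutoff that equals one up to radius $2r$, vanishes beyond $3r$, and has slope at most $1/r$. Call the product $v$.

Then $\nabla v=L_i$ on the inner box, and $\nabla v=0$ outside the outer box. The Poincaré inequality on the annulus bounds the squared norm of $\nabla v$ there by $C[E(4r)-E(r)]$. Also $|v|\le Cr|\nabla v|$. By (H1),

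$$\lambda^{-1}|\nabla v|^2\le v\cdot H\psi_i+\nabla v\cdot A(\nabla v-L_i)\le C(r/2^j)^{1+D/2}|\nabla v|+C[E(4r)-E(r)].$$

Since $E(r)\le|\nabla v|^2$, we obtain

$$E(r)\le\vartheta E(4r)+(r/2^j)^{D+2}$$

with a constant $\vartheta<1$. Iterating and using $E\le\lambda$ gives $E(r)\le C(r/2^j)^c$ for some $c>0$.

Thus $|1_BL_i|$ decays exponentially in the difference of levels. The geometric mean of this bound and the spatial bound proves (a), because a path may first climb to level $j_i$ and then move within that level.

For (c), truncate Eq. (A2) after $O(\ln N)$ terms and normalize. This achieves any prescribed inverse polynomial accuracy. The work for index $i$ involves $O((2^{j_i}\ln N)^D)$ sites, each lying in $O(J)$ wavelet supports. Since $\sum_i2^{Dj_i}=O(NJ)$, the total cost is $N(\ln N)^{O(1)}$.

In wavelet coordinates, the resulting matrix is triangular with $N(\ln N)^{O(1)}$ nonzero entries. Its diagonal entries equal $2^{j_i}c_i$ up to relative error $O(\tau)$. The assertions on inversion and determinants follow. $\square$

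## Appendix B: Sparse Hermite expansions

*Proof of Lemma 2(a).* Suppose $\alpha$ has $s\ge1$ nonzero entries. A smallest set of arrows for $\alpha$ forms a tree directed away from $B$. Retain only the root, the required cubes, and the branch points. This leaves a rooted tree with $v\le2s$ edges, whose $\Delta$-lengths sum to at most $\ell_B(\alpha)$.

There are at most $4^v$ shapes of such trees. Given the placed tree, there are at most $2^{n2^D(v+1)}$ choices for the support of $\alpha$. For any $\gamma'>0$, Eq. (3) bounds $\sum_{B''}e^{-\gamma'\Delta(B',B'')}$ uniformly in $B'$. Summing over the vertices from the leaves inward shows that the number of these descriptions with total length at most $2m$ is at most $e^{2\gamma'm}Z^s$, where $Z$ depends only on $\gamma',D,n$.

On a given support, the number of multi-indices with $\Pi(\alpha)\le N^\kappa$ is at most

$$N^{2\kappa}\Big[\sum_{a\ge1}(1+a)^{-2}\Big]^s\le N^{2\kappa}.$$

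Moreover, $s\le\kappa\log_2N$. The dimension is therefore at most

$$N^{2\gamma'C_2+2\kappa}\sum_{s\le\kappa\log_2N}Z^s.$$

Choose first $\gamma'$ and then $\kappa$ small. Enumerating the descriptions just counted lists the basis.

*Proof of Lemma 2(b).* We use the method of Ref. [24]. Parseval's identity gives

$$\|\partial^\nu f\|_2^2=\sum_{\alpha\ge\nu}\frac{\alpha!}{(\alpha-\nu)!}|\hat f_\alpha|^2.$$

Associate with $\alpha$ the multi-index $\nu_k=\min\{\alpha_k,r\}$. It has the same support, so $\ell_B(\nu)=\ell_B(\alpha)$. Checking one coordinate at a time gives

$$\Pi(\alpha)^r\le(1+r)^{r|\nu|}\frac{\alpha!}{(\alpha-\nu)!},\qquad\nu!\le r^{|\nu|}.$$

The sum to be estimated is thus at most

$$\sum_{\nu\ne0}\Big[\frac{(r(1+r)^{r/2})^{|\nu|}}{\nu!}\,e^{\gamma\ell_B(\nu)}\sup|\partial^\nu f|\Big]^2\le(\|f\|_B')^2.$$

*Proof of Lemma 2(c).* We use the weighted least squares method of Cohen and Migliorati [25]. Let $M$ be the dimension of the space, and put $k(g)=M^{-1}\sum_\alpha h_\alpha(g)^2$, with the sum over its basis. Draw $8M^2$ independent points $g^{(l)}$ from the density $k\varphi_d$. This density is a mixture of product densities, and only the variables occurring in the basis need to be generated. Define

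$$\|f\|_{\rm emp}^2=\frac1{8M^2}\sum_l\frac{|f(g^{(l)})|^2}{k(g^{(l)})}.$$

Its expectation is $\|f\|_2^2$.

The vector $(h_\alpha/k^{1/2})_\alpha$ has squared length $M$ at every point. The empirical Gram matrix therefore has mean squared Frobenius distance at most $1/8$ from the identity. With probability at least $1/2$, that distance is at most $1/2$. Redraw the points until this occurs. Then

$$\tfrac12\|f\|_2^2\le\|f\|_{\rm emp}^2\le\tfrac32\|f\|_2^2$$

on the space, while $\mathbb E\|f\|_{\rm emp}^2\le2\|f\|_2^2$ for every fixed $f$.

Let $\mathcal P_B$ be the orthogonal projection in the empirical norm. Then $\|\mathcal P_Bf\|_2^2\le2\|f\|_{\rm emp}^2$ for all $f$. Taking expectations gives the first assertion. Taking $f=G(f_1)-G(f_2)$ gives the second. $\square$

## References

[1] C. J. Geyer, in *Computing Science and Statistics: Proceedings of the 23rd Symposium on the Interface* (1991), p. 156; K. Hukushima and K. Nemoto, J. Phys. Soc. Jpn. **65**, 1604 (1996).

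[2] C. Predescu, M. Predescu, and C. V. Ciobanu, J. Chem. Phys. **120**, 4119 (2004).

[3] S. Syed, A. Bouchard-Côté, G. Deligiannidis, and A. Doucet, J. R. Stat. Soc. B **84**, 321 (2022).

[4] G. O. Roberts and J. S. Rosenthal, arXiv:2501.16506.

[5] C. Jarzynski, Phys. Rev. E **65**, 046122 (2002).

[6] N. G. Tawn and G. O. Roberts, Adv. Appl. Probab. **51**, 802 (2019).

[7] P. Wirnsberger *et al.*, Mach. Learn.: Sci. Technol. **3**, 025009 (2022).

[8] M. Invernizzi, A. Krämer, C. Clementi, and F. Noé, J. Phys. Chem. Lett. **13**, 11643 (2022).

[9] R. Abbott *et al.*, Eur. Phys. J. A **59**, 257 (2023).

[10] D. Štefankovič, S. Vempala, and E. Vigoda, J. ACM **56**, 18 (2009).

[11] R. Ge, H. Lee, and J. Lu, in *Proceedings of the 52nd ACM Symposium on Theory of Computing* (2020).

[12] K. Anand, W. Feng, G. Freifeld, H. Guo, and J. Wang, arXiv:2306.14867.

[13] X. Chen, Z. Chen, K. Liu, and X. Zhang, arXiv:2604.02235.

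[14] K. Gawędzki and A. Kupiainen, Commun. Math. Phys. **77**, 31 (1980).

[15] T. Marchand, M. Ozawa, G. Biroli, and S. Mallat, Phys. Rev. X **13**, 041038 (2023); M. Katzfuss and F. Schäfer, J. Am. Stat. Assoc. **119**, 1409 (2024).

[16] A. Målqvist and D. Peterseim, Math. Comp. **83**, 2583 (2014); F. Schäfer, T. J. Sullivan, and H. Owhadi, Multiscale Model. Simul. **19**, 688 (2021).

[17] T. A. El Moselhy and Y. M. Marzouk, J. Comput. Phys. **231**, 7815 (2012).

[18] J. Zech and Y. Marzouk, Constr. Approx. **55**, 919 and 987 (2022).

[19] T. Funaki and H. Spohn, Commun. Math. Phys. **185**, 1 (1997).

[20] Y.-H. Kim and E. Milman, Math. Ann. **354**, 827 (2012).

[21] D. Bakry, I. Gentil, and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators* (Springer, 2014).

[22] I. Daubechies, *Ten Lectures on Wavelets* (SIAM, 1992); Y. Meyer, *Wavelets and Operators* (Cambridge University Press, 1992).

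[23] K.-O. Widman, Manuscripta Math. **5**, 299 (1971).

[24] M. Bachmayr, A. Cohen, R. DeVore, and G. Migliorati, ESAIM: Math. Model. Numer. Anal. **51**, 341 (2017).

[25] A. Cohen and G. Migliorati, SMAI J. Comput. Math. **3**, 181 (2017).
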